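# The Effective Width of Condensed Neural Networks beyond Initial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

With small initialization and an activation of multiplicity one, such as tanh, the input weights of each hidden layer first condense onto a line. The neurons on this line have different amplitudes, so they stop being interchangeable once the weights grow. We prove that condensation nevertheless limits the size of the network that is learned.

Consider gradient flow from vanishing Gaussian initialization, at any depth and width, on any bounded data with nonzero input–label correlation. A reweighted subnetwork with $O(\log(1/\delta))$ neurons per layer, cut out during the initial stage and trained alone, reproduces the full network to accuracy $\delta$. In the mean-field scaling, where typical neurons become nonlinear, $\delta^{-o(1)}$ neurons suffice for bounded activations.

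The constants do not depend on width, input dimension or sample size. They depend on the duration of training only through an integral of the learning curve. This integral is bounded on every fixed window after the initial plateau, and over the whole run if the loss converges to zero quickly. For two-layer tanh networks leaving the origin, we also find the exact order of the best approximation by $k$ neurons.

## 1 Introduction

Condensation is a proposed explanation of why a very wide neural network (NN) behaves like a small one. Under small initialization, many neurons adopt the same orientation (Maennel et al., 2018; Luo et al., 2021). Zhou et al. (2022) related the number of orientations to the multiplicity of the activation, that is, the order of its first nonzero derivative at the origin. For multiplicity one, which covers the usual smooth activations, they found a single line in each layer. They interpreted this as an implicit regularization towards a much smaller network.

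That interpretation uses the leading term of the activation. Neurons $\tanh(c_1\,w\cdot x)$ and $\tanh(c_2\,w\cdot x)$ can be merged while tanh is nearly linear. They cannot be merged later, and their orientations then separate too. The argument thus stops when nonlinear learning starts. This leaves the question of **how many neurons a condensed network effectively has after the initial stage.**

We answer it by following a different structure. After condensation, a neuron differs from the others in its layer by one number, its amplitude. Training bends the line of neurons into a curve, and this curve is analytic in the amplitude. A sum over a layer is therefore a one-dimensional integral of an analytic function, whatever the input dimension. Such an integral is determined to high accuracy by very few nodes. Our results are the following.

- At any depth, a subnetwork of logarithmic width follows the training of the full network. In the mean-field scaling the width is subpolynomial in $1/\delta$. The same bounds hold for the numerical rank of every weight matrix (Theorem 1).
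- The reduction is not exact. When a two-layer tanh network has small norm $s$, its best approximation by $k$ neurons has error of order exactly $s^{4k+2}$ for generic data. Gauss quadrature of the squared amplitudes attains this order (Theorem 2).

## 2 Related works

Chen et al. (2023) and Chen and Luo (2024) analyze initial condensation for two and three layers. Kumar and Haupt (2024) prove early directional convergence for deep homogeneous networks. Rawal and DeWeese (2026) obtain the escape time and the leading rank-one growth of deep networks with smooth activations. These results concern a neighborhood of the origin. Our Lemma 1 is of this kind, and its rank-one step is the balancedness argument of Ji and Telgarsky (2019).

Later stages are usually described through invariant sets on which the network is exactly narrow (Kunin et al., 2025; Kumar and Haupt, 2025). Rank-one weights do not form such a set for tanh (Zhang et al., 2026). The survey of Xu et al. (2025) also notes that parallel tanh neurons can be merged only approximately. Xu et al. (2026) bound the updates outside a fixed low-dimensional subspace, for two layers with a frozen output layer.

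Sampling neurons gives dimension-free errors of order $k^{-1/2}$ (Barron, 1993), and mean-field limits give related estimates along training (Mei et al., 2018). The closest work is Wang et al. (2025), who use moment matching to prove a dynamical form of the lottery ticket hypothesis of Frankle and Carbin (2019). They reduce width $m$ to $O(\log^{D}(m/\delta))$, where $D$ is the number of parameters of one neuron. They assume analyticity of the training map and leave the scaling for deep networks open. Wang et al. (2026) compress a fixed deep network to polylogarithmic width, with an exponent that grows with the input dimension.

We borrow moment matching and the weighted training dynamics from Wang et al. (2025). Our setting is restricted to small initialization. In that setting we remove the dimension, treat all depths, and prove the required analyticity. Neurons indexed by one scalar also occur in the high-dimensional limit of Abbe et al. (2022).

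## 3 Preliminary: Neural networks, training budget and subnetworks

The data are $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i\le n$, with $|x_i|\le1$ and $|y_i|\le1$. A first-layer bias can be included as a constant input coordinate. We write $\mathbb E$ for the sample average, $\|g\|_n=(\mathbb E g^2)^{1/2}$ and $\|g\|_\infty=\sup_{|x|\le1}|g(x)|$.

**Assumption 1.** The number $\lambda=|\mathbb E[yx]|$ is positive. We put $v=\mathbb E[yx]/\lambda$.

**Assumption 2 (multiplicity one).** The activation $\sigma$ is real on $\mathbb R$ and holomorphic on a strip $|\operatorname{Im}z|<b$, on which $\sigma'$ and $\sigma''$ are bounded. Also $\sigma(0)=0$ and $\sigma'(0)=1$.

Examples are tanh and, after multiplication by two, GELU and SiLU. Define
$$\sigma_\xi(z)=\frac{\sigma(\xi z)}{\xi}=z\int_0^1\sigma'(q\xi z)\,dq,\qquad \sigma_0(z)=z .$$
A network with $L\ge1$ hidden layers of width $m$ is
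$$h_0=x,\qquad h_l=\sigma_\gamma(W_lh_{l-1}),\qquad f=W_{L+1}h_L .$$
The scale $\gamma=1$ gives the ordinary network. The scale $\gamma=\sqrt m$ gives the mean-field network: for $L=1$, multiplying all weights by $\sqrt m$ turns $f$ into $\frac1m\sum_ja_j\sigma(w_j\cdot x)$.

Let $\theta=(W_1,\dots,W_{L+1})$, with the Frobenius norm, and let $r=y-f$. Training is the gradient flow of $\frac12\|r\|_n^2$:
$$\dot\theta=\mathbb E[r\nabla_\theta f],\qquad\theta(0)=\epsilon\theta_0,$$
where $\theta_0$ has independent standard Gaussian entries.

**Training budget:** the quantity
$$S(t)=\int_0^t\|f\|_n\,\|y-f\|_n\,dt'.$$
It counts the time during which the output is neither close to zero nor close to the labels.

**Subnetwork of width $k$:** a set $I_l$ of at most $k$ neurons in each hidden layer, with a replication number $c_j>0$ for each of them. Its preactivations are $\sum_{j\in I_l}c_jW_{l+1}(\cdot,j)h_l(j)$. It is trained by gradient flow in the metric that gives the weight between neurons $i$ and $j$ the factor $c_ic_j$, with $c=1$ for input and output nodes. For integer $c_j$, this is ordinary training with $c_j$ identical copies of neuron $j$. Its output $f^\flat$ is always that of an ordinary network of width $k$.

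## 4 Effective width of condensed networks

### 4.1 Networks of arbitrary depth

**Theorem 1.** Fix $\sigma$, $L$, $\lambda$, a budget $S>0$ and $\alpha\in(0,1)$. There is a constant $C$, depending only on these, with the following property. For any $m,d,n$, any data as above and any $\delta\in(0,\frac12)$, put
$$k=\begin{cases}\lceil C\log(1/\delta)\rceil&\text{if }\gamma^2\le m/\log(2m),\quad\text{(Case 1)}\\[2pt] \big\lceil \exp\big(C\sqrt{\log(1/\delta)}\big)\big\rceil&\text{if }\gamma^2\le m\text{ and }\sigma\text{ is bounded on }\mathbb R.\quad\text{(Case 2)}\end{cases}$$
With probability at least $1-\alpha$ over $\theta_0$, there is a subnetwork of width $k$ such that the following holds for all sufficiently small $\epsilon$.

1. Start the subnetwork from its weights in $\theta(t_1)$, at a suitable time $t_1$ with $\sup_{t\le t_1}\|\theta(t)\|\to0$ as $\epsilon\to0$, and train it alone. For a continuous nondecreasing time change $\tau$,
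$$\|f_t-f^\flat_{\tau(t)}\|_\infty\le\delta\qquad\text{whenever }S(t)\le S .$$
2. Whenever $S(t)\le S$, every $W_l(t)$ is within Frobenius distance $\delta$ of a matrix of rank at most $k$.
3. There is an escape time $t_0$ at which the loss has fallen by at least $c_0$, and $S(t)\le C_0+2(t-t_0)$ for all $t\ge t_0$. Here $c_0,C_0>0$ depend only on $\sigma,L,\lambda,\alpha$.

The time change synchronizes the initial plateaus. From $t_0$ on, both networks run at the same speed for a time of order $\delta^{-2}$, after which the subnetwork is stopped.

By part 3, the theorem covers every window of fixed length after the escape, with no assumption on the trajectory. It covers the entire run whenever $S(\infty)\le S$, for example when the loss decays exponentially after such a window.

Case 1 includes $\gamma=1$ for every $m$. At that scale a very wide network remains nearly linear on a fixed window. Case 2 is the harder one, since for $\gamma=\sqrt m$ the nonlinearity of a typical neuron does not vanish as $m\to\infty$. There the error is $\exp(-c\log^2k)$, which is smaller than any power of $1/k$.

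*Remark 1 (analyticity alone is not enough).* Let $d=k+1$ and $f(x)=\frac1d\sum_i\tanh x_i$, a mean-field network with unit weights. A network $g$ with $k$ first-layer neurons is constant along some unit vector $p$. We may assume $p_i\ge d^{-1/2}$ for some $i$. Compare the increments of $f$ along $p/2$ at the origin and at half the $i$-th basis vector. This gives
$$4\|f-g\|_\infty\ge\tfrac1d\big(\tanh\tfrac{p_i}2+\tanh\tfrac12-\tanh\tfrac{1+p_i}2\big)\ge c\,k^{-3/2}.$$
The rates in Theorem 1 are therefore produced by training.

### 4.2 The exact order for two-layer NNs

**Theorem 2.** Let $L=1$, $\sigma=\tanh$, $\gamma>0$ and $1\le k<\min(m,d,n)$. For Lebesgue-almost every data set and almost every $\theta_0$, there are $c,C,s_*>0$ with the following property. Let $0<s<s_*$, let $\epsilon$ be sufficiently small, and let $f$ be the output when $\|\theta\|$ first equals $s$.

1. Some two-layer tanh network $g$ of width $k$ satisfies $\|f-g\|_\infty\le Cs^{4k+2}$.
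2. Every function $g$ of $k$ linear forms in $x$ satisfies $\|f-g\|_\infty\ge cs^{4k+2}$.

Part 2 applies to fully connected networks of any depth, activation and weight size that have $k$ neurons in the first layer. In particular, the first weight matrix does not remain of rank one as $\epsilon\to0$. For fixed $q$ and accuracy $\delta=s^q$, the effective width is about $q/4=\log(1/\delta)/(4\log(1/s))$ as $s\to0$, provided $m,d,n$ exceed this number.

## 5 Analysis of the effective width

We first turn the amplitudes into parameters of the activation. We then show that each neuron is an analytic function of its parameter, and replace each layer by a quadrature rule. Supporting estimates and the proof of Theorem 2 are in the appendix.

### 5.1 Initial condensation

Let $N(\theta)=\lambda W_{L+1}\cdots W_1v$. Constants in this subsection may depend on $\theta_0$, $m$ and $d$.

**Lemma 1.** For almost every $\theta_0$ there are unit vectors $u_1,\dots,u_L\in\mathbb R^m$, a number $\beta\in(0,\frac1{L+2})$ and times $t_1=O(\epsilon^{1-L}\log\frac1\epsilon)$ such that
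$$W_l(t_1)=\epsilon^{1-\beta}u_lu_{l-1}^\top+O(\epsilon),\qquad\sup_{t\le t_1}\|\theta(t)\|=O(\epsilon^{1-\beta}).$$
Here $u_0=v$ and $u_{L+1}=1$. Each of $u_1,\dots,u_L$ is uniformly distributed on the sphere.

*Proof.* Consider $\dot\phi=\nabla N(\phi)$ with $\phi(0)=\theta_0$. Along this flow, $\dot N=\|\nabla N\|^2$ and $\frac d{dt}\|\phi\|^2=2(L+1)N$.

Let $E$ be the set of points in a closed centered ball whose forward orbit keeps $N\le0$. Their norm does not increase, so the time-one map $\Phi$ sends $E$ into $E$. Since $N$ is affine in each entry, $\nabla N$ is divergence free. Thus $\Phi(E)$ has the same volume as $E$, and $\int_E(N\circ\Phi-N)=0$. The integrand is positive except at critical points of $N$, which form a null set. Hence $E$ is null, and $N(\phi)$ almost surely becomes positive.

From then on $N/\|\phi\|^{L+1}$ is nondecreasing, because $\|\nabla N\|\|\phi\|\ge(L+1)N$. Therefore $\frac d{dt}\|\phi\|\ge c\|\phi\|^L$ and $\|\phi\|\to\infty$.

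This flow conserves $W_1(I-vv^\top)$ and $W_{l+1}^\top W_{l+1}-W_lW_l^\top$. Put $p=|W_1v|$. Taking traces gives $\|\phi\|^2=(L+1)p^2+O(1)$. Let $\tilde u_0=v$, and let $\tilde u_l$ be the direction of $W_l\tilde u_{l-1}$. We claim that
$$W_lW_l^\top=p^2\tilde u_l\tilde u_l^\top+O(1).$$
This holds for $l=1$. If it holds for $l$, conservation gives $W_{l+1}(I-\tilde u_l\tilde u_l^\top)=O(1)$ and $|W_{l+1}\tilde u_l|^2=p^2+O(1)$, which is the claim for $l+1$. It follows that $W_l=p\,\tilde u_l\tilde u_{l-1}^\top+O(1)$. For large $p$ we have $\tilde u_{L+1}=1$, since $N>0$.

So $\phi/\|\phi\|$ is within $O(1/\|\phi\|)$ of a maximizer of $N$ on the sphere. The spherical gradient vanishes at a maximizer. The derivative of $\phi/\|\phi\|$ with respect to $\log\|\phi\|$ is thus $O(1/\|\phi\|)$. Integrating gives $W_l=p\,u_lu_{l-1}^\top+O(1)$ with fixed $u_l$. Orthogonal invariance in each hidden layer gives the law of $u_l$.

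Finally, $\psi(t)=\theta(\epsilon^{1-L}t)/\epsilon$ satisfies $\dot\psi=\nabla N(\psi)+O(\epsilon\|\psi\|^{L+1})$. Until $p=\epsilon^{-\beta}$ we have $\int(1+\|\phi\|)^{L-1}dt=O(1+\beta\log\frac1\epsilon)$. Grönwall's inequality gives $\|\psi-\phi\|=O(\epsilon^{1-O(\beta)})$, which is below one for small $\beta$ and $\epsilon$. ∎

### 5.2 Amplitudes as gains

A *weighted network* assigns to each hidden neuron $j$ a real *gain* $\xi_j$ and a *mass* $\pi_j>0$. The masses in each layer sum to one. Let $\mathcal H_l=L^2(\pi)$ on layer $l$, and let $\mathcal H_0=\mathbb R^d$ and $\mathcal H_{L+1}=\mathbb R$.

A state $V$ consists of operators $V_l:\mathcal H_{l-1}\to\mathcal H_l$, with the Hilbert–Schmidt norm. For $l\ge2$ we write $(V_lh)(j)=\sum_i\pi_iV_l(j,i)h(i)$. The forward and backward passes are
$$H_0=x,\qquad Z_l=V_lH_{l-1},\qquad H_l(j)=\sigma_{\xi_j}(Z_l(j)),\qquad f=Z_{L+1},$$
$$B_{L+1}=1,\qquad A_l=V_{l+1}^*B_{l+1},\qquad B_l(j)=\sigma'(\xi_jZ_l(j))A_l(j).$$
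Then $\nabla f=(B_l\otimes H_{l-1})_l$, and gradient flow is $\dot V=F(V):=\mathbb E[r\nabla f]$.

Our network has exactly this form. Almost surely no coordinate of $u_l$ vanishes. Set
$$\pi_j=u_{l,j}^2,\qquad\xi_j=\gamma u_{l,j}.\tag{1}$$
Multiplication by $u_l$ is an isometry from $\mathcal H_l$ to $\mathbb R^m$, and $\sigma_\gamma(u_{l,j}z)=u_{l,j}\sigma_{\xi_j}(z)$. Outputs, gradient flows, norms and ranks therefore agree. A subnetwork amounts to replacing the masses by $\pi^\flat_j=c_j\pi_j$ on $I_l$.

Let $e_0=v$, let $e_l$ be the constant function one for $l\ge1$, and let $\mathbf e=(e_l\otimes e_{l-1})_l$. Lemma 1 says that
$$V(t_1)=\epsilon^{1-\beta}\mathbf e+O(\epsilon).\tag{2}$$
In these coordinates all neurons of a layer start with nearly equal weights, and they differ only in gain.

Fix $M\ge1$. Let $\Xi=[-\sqrt M,\sqrt M]$ in Case 1, and let $\Xi=\mathbb R$ in Case 2, where $\sigma$ is bounded. A weighted network is *admissible* if its gains lie in $\Xi$ and $\sum\pi_j\xi_j^2\le2M$ in each layer. All weighted networks below are admissible. **Unless stated otherwise, constants now depend only on $\sigma,L,\lambda,M$.**

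Neuron $j$ of layer $l$ has incoming weights $w_j=V_l(j,\cdot)\in\mathcal H_{l-1}$ and outgoing weights $a_j=V_{l+1}(\cdot,j)\in\mathcal H_{l+1}$. A state is *$K$-regular at scale $s$* if $\|V\|\le Ks$ and $\|(w_j,a_j)\|\le Ks$ for every $j$.

Let $N(V)=\lambda V_{L+1}\cdots V_1e_0$ and $\mathcal E=F-\nabla N$. The superscript "lin" means that all gains are set to zero.

**Lemma 2.** Let $V$ be $K$-regular at scale $s\le1$, and let $|x|\le1$. In (c) and (d), let $R\ge1$ bound all $|\xi_j|$.

- (a) $|Z_l(j)|,|H_l(j)|\le C_Ks^l$ and $|A_l(j)|,|B_l(j)|\le C_Ks^{L+1-l}$.
- (b) $\|H_l-H_l^{\rm lin}\|\le C_Ks^{l+1}$, $\|B_l-B_l^{\rm lin}\|\le C_Ks^{L+2-l}$ and $\|\mathcal E(V)\|\le C_Ks^{L+1}$.
- (c) If $\tilde V$ is also $K$-regular at scale $s$, then $\|\mathcal E(\tilde V)-\mathcal E(V)\|\le C_KRs^L\|\tilde V-V\|$.
- (d) If $\|\tilde V-V\|\le1$, then $\|\nabla f(\tilde V)-\nabla f(V)\|\le C_KR\|\tilde V-V\|$.

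The proof is in Appendix A.1.

The *level* of a state is $\rho(V)=\langle V,\mathbf e\rangle/(L+1)$. We write $V=\rho(\mathbf e+U)$ with $U\perp\mathbf e$. Suppose that $\dot V=\nabla N(V)+\rho^LX$ with $\|U\|,\|X\|\le c_1$, for a small constant $c_1\le1$. Then
$$\dot\rho=\lambda\rho^L\big(1+O(\|U\|+\|X\|)\big)\ge\tfrac\lambda2\rho^L,\qquad\rho\frac{dU}{d\rho}=G(U,X),\tag{3}$$
where
$$G(U,X)=\frac{\nabla N(\mathbf e+U)+X}{\rho(\nabla N(\mathbf e+U)+X)}-\mathbf e-U .$$

We have $\nabla N(\mathbf e)=\lambda\mathbf e$, so $G(0,0)=0$. By the AM–GM inequality, $\mathbf e$ maximizes $N$ on its sphere. Hence $\partial_UG(0,0)$, which is the compression of $\lambda^{-1}\nabla^2N(\mathbf e)-I$ to $\mathbf e^\perp$, is negative semidefinite. The derivatives of $G$ have dimension-free bounds, since $N$ is multilinear. With $D=\|\tilde U-U\|$, the mean value theorem gives
$$\langle G(\tilde U,\tilde X)-G(U,X),\tilde U-U\rangle\le C(\|U\|+\|\tilde U\|+\|X\|)D^2+C\|\tilde X-X\|D.\tag{4}$$

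### 5.3 The aligned flow

The *aligned flow* is the gradient flow $V(t)$ that starts at $\epsilon\mathbf e$. A *test neuron* of gain $\xi$ in layer $l$ is a pair $\vartheta=(w,a)\in\mathcal H_{l-1}\times\mathcal H_{l+1}$ that is driven by this flow without affecting it. Put
$$Z=\langle w,H_{l-1}\rangle,\qquad A=\langle a,B_{l+1}\rangle,\qquad H=\sigma_\xi(Z),\qquad B=\sigma'(\xi Z)A .$$
Its equation is
$$\dot\vartheta=Y(t,\vartheta,\xi):=\big(\mathbb E[rBH_{l-1}],\ \mathbb E[rHB_{l+1}]\big),\qquad\vartheta(0)=\epsilon(e_{l-1},e_{l+1}).\tag{5}$$
By uniqueness, neuron $j$ coincides with the test neuron of gain $\xi_j$. At gain zero the equation is linear: $Y(t,\vartheta,0)=Q(t)\vartheta$, where $\|Q\|=\|\mathbb E[rH_{l-1}\otimes B_{l+1}]\|_{\rm op}$.

**Lemma 3.** There are $K$ and $\rho_0\le\frac14$ with the following property for all $\epsilon<\rho_0$. The level of the aligned flow increases to $2\rho_0$ in finite time. Until then, $V$ is $K$-regular at scale $\rho$, every test neuron with gain in $\Xi$ has norm at most $K\rho$, and
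$$\|U\|\le C\rho,\qquad\dot\rho=\lambda\rho^L(1+O(\rho)),\qquad\|Q\|\le\dot\rho/\rho+C\rho^L.\tag{6}$$

*Proof.* Fix $K$, to be chosen below, and take $\rho_0$ small in terms of $K$. Work on the maximal interval on which $\rho\le2\rho_0$, $\|U\|\le c_1$ and $V$ is $K$-regular at scale $\rho$.

Lemma 2(b) gives $\|X\|\le C_K\rho$. Comparing $(U,X)$ with $(0,0)$ in (4), we get $\rho\,d\|U\|/d\rho\le C\|U\|^2+C_K\rho$. Since $U$ starts at zero, $\|U\|\le2C_K\rho$. Equation (3) and Lemma 2(b) now give (6), with constants depending on $K$.

The bounds $\|H_{l-1}\|\le C\rho^{l-1}$ and $\|B_{l+1}\|\le C\rho^{L-l}$ do not involve $K$. They imply
$$\|Y(t,\vartheta,\xi)-Q\vartheta\|\le C|\xi|\,\|r\|_n\,\rho^{L+l-2}\|\vartheta\|^2.\tag{7}$$
Hence $q=\|\vartheta\|/\rho$ starts at $\sqrt2$ and satisfies
$$\frac{dq}{d\rho}\le C_Kq+C|\xi|\rho^{l-1}q^2 .$$
So $q\le2$ while $|\xi|\rho^l\le c_2$, for some $c_2>0$ independent of $K$. In Case 1 this covers the whole interval if $\rho_0$ is small.

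In Case 2, once $|\xi|\rho^l\ge c_2$, we have $|\sigma_\xi|\le\rho^l\sup_{\mathbb R}|\sigma|/c_2$. Then (5) gives $\|da/d\rho\|\le C$, so $\|a\|\le C\rho$, and in turn $\|dw/d\rho\|\le C$.

In both cases $q\le K_0$ with $K_0$ independent of $K$. Choose $K=2K_0+2\sqrt{L+2}$. The interval can then end only at $\rho=2\rho_0$. ∎

We decrease $\rho_0$ so that, up to level $2\rho_0$,
$$\|U\|,\|X\|\le\tfrac12c_1,\qquad\tfrac\lambda2\le\|r\|_n\le1,\qquad\|y\|_n^2-\|r\|_n^2\ge\tfrac32\lambda\rho^{L+1}.\tag{8}$$
This is possible because $\|y\|_n\ge\lambda$ and $\|y\|_n^2-\|r\|_n^2=2\lambda\rho^{L+1}(1+O(\rho))$.

Let $t_0$ be the time at which the level reaches $\rho_0$. We call $[0,t_0]$ the plateau. Fix a window $[0,t_*]$ with $\int_{t_0}^{t_*}\|r\|_n\,dt\le S'$. From now on constants may also depend on $S'$.

Every gradient flow of the loss satisfies $\|\dot V\|^2=-\|r\|_n\frac d{dt}\|r\|_n$. By the Cauchy–Schwarz inequality,
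$$\int_t^{t_*}\|\dot V\|\,dt'\le\big(S'\|r(t)\|_n\big)^{1/2}\qquad(t_0\le t\le t_*).\tag{9}$$
Thus $\|V\|\le C$ on the window. For real gains $\|Y\|\le C\|r\|_n\|\vartheta\|$, so the test neurons stay bounded too.

To treat both periods together, put $s(t)=\rho(V(t))$ on the plateau and $s(t)=\rho_0$ afterwards. Put $\Gamma(t)=\int_0^ts^L\|r\|_n\,dt'$. On the whole window, $V$ is $C$-regular at scale $s$, (7) holds with $s$ in place of $\rho$, and
$$\Gamma\le Cs,\qquad\|Q\|\le\dot s/s+C\dot\Gamma,\qquad\|\vartheta(\xi)\|\le Cs\quad(\xi\in\Xi).\tag{10}$$

### 5.4 The neurons lie on an analytic curve

Fix $R\ge1$ with $[-R,R]\subset\Xi$. Let $\Omega$ be the complex $\kappa$-neighborhood of $[-R,R]$, where $\kappa=e^{-C_*R}$ and $C_*$ is a large constant. We extend all inner products bilinearly.

A function $g$ of the gain has *order $\nu$* if it is holomorphic on $\Omega$ and, on $\Omega\cup\Xi$,
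$$\|g(\xi)\|\le Cs^\nu,\qquad\|g(\xi)-g(0)\|\le C(1+|\xi|)s^{\nu+1}.$$
Orders add under multiplication.

**Lemma 4.** Uniformly over the window and over $|x|\le1$, the test neuron $\vartheta$ of layer $l$ has order $1$. The functions $Z,H$ have order $l$, and $A,B$ have order $L+1-l$. Each entry of $a$ has order $1$, and so does each entry of $w$ when $l\ge2$.

*Proof.* For $\xi\in\Xi$, let $D=\|\vartheta(\xi)-\vartheta(0)\|/s$, where the argument denotes the gain. By (7) and (10), $\dot D\le C\dot\Gamma(D+|\xi|)$. Hence $D\le C|\xi|\Gamma\le C|\xi|s$.

Now let $|\xi-\xi_0|<\kappa$ with $\xi_0\in[-R,R]$, and let $D=\|\vartheta(\xi)-\vartheta(\xi_0)\|/s$. Suppose $D\le c/R$ for a small constant $c$. Along the segment from $(\vartheta(\xi_0),\xi_0)$ to $(\vartheta(\xi),\xi)$, the argument of $\sigma$ has imaginary part at most $C(\kappa+RD)\le b/2$. Differentiating (5) on this segment gives
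$$\|\partial_\vartheta Y-Q\|\le CR\dot\Gamma,\qquad\|\partial_\xi Y\|\le Cs\dot\Gamma .$$
Therefore $\dot D\le C\dot\Gamma(RD+\kappa)$, and $D\le\kappa e^{CR}s$. For large $C_*$ this is at most $cs/(2R)$, so the supposition never fails. The solution exists on the whole window for every $\xi\in\Omega$. It is holomorphic in $\xi$ because the equation is. Thus $\vartheta$ has order $1$.

The claims on $Z$ and $A$ follow by taking inner products. Those on $H$ and $B$ follow from $|\sigma_\xi(z)-z|\le C|\xi||z|^2$ and $|\sigma'(\xi z)-1|\le C|\xi z|$. The entry of $a$ at a neuron $i$ of layer $l+1$ is
$$\epsilon+\int_0^t\mathbb E[rH\,B_{l+1}(i)]\,dt'.$$
It has order $1$ by Lemma 2(a) and $\Gamma\le Cs$. The entries of $w$ are treated in the same way. ∎

### 5.5 Quadrature of a layer

We use Bernstein's theorem (Trefethen, 2013, Theorem 8.2). Suppose $g$ is holomorphic and bounded by one inside the ellipse with foci $\pm R$ whose semiaxes sum to $\chi R$, with $\chi>1$. Then its Chebyshev truncation of degree $k-1$ has error at most $2\chi^{1-k}/(\chi-1)$ on $[-R,R]$. The truncation is linear in $g$, so the bound also holds for Hilbert-valued $g$. The set $\Omega$ contains this ellipse for $\chi=1+\kappa/(2R)$.

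Let $k\ge3$. For a sufficiently large $C$, define
$$\operatorname{tail}(R)=\max_l\sum_{j\text{ in layer }l,\ |\xi_j|>R}\pi_j|\xi_j|,\qquad\eta=\operatorname{tail}(R)+\exp\big(CR-ke^{-CR}\big).\tag{11}$$

**Lemma 5.** Suppose that $\sum\pi_j\xi_j^2\le M$ in each layer and that $\operatorname{tail}(R)\le\frac12$. There are masses $\pi^\flat$, supported in each layer on at most $k$ neurons with $|\xi_j|\le R$, that define an admissible network. They depend only on $\pi,\xi,R,k$. Every $g$ of order $\nu$ satisfies
$$\Big\|\sum_j(\pi_j-\pi_j^\flat)g(\xi_j)\Big\|\le C\eta s^{\nu+1}.$$

*Proof.* Let $\pi^R$ be $\pi$ conditioned on $|\xi_j|\le R$. Apply Carathéodory's theorem to the points $(\xi_j,\dots,\xi_j^{k-1})\in\mathbb R^{k-1}$. It gives a probability vector $\pi^\flat$, on at most $k$ of these neurons, with the same moments as $\pi^R$ up to degree $k-1$. Its second moment is at most $2M$.

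We may replace $g$ by $g-g(0)$. Passing from $\pi$ to $\pi^R$ then costs at most $C\operatorname{tail}(R)s^{\nu+1}$. Passing from $\pi^R$ to $\pi^\flat$ costs at most twice the polynomial approximation error. This is at most $C(R^2/\kappa)\chi^{1-k}s^{\nu+1}$, which is covered by the second term of $\eta$. ∎

Let $\bar V(t)$ consist of the entries of $V(t)$ that involve only retained neurons. We regard it as a state of the network with masses $\pi^\flat$, whose output and level we denote by $f^\flat$ and $\rho^\flat$.

**Lemma 6.** On the window, $\bar V$ is $C$-regular at scale $s$. With $r$ the residual of the full network,
$$\|f^\flat(\bar V)-f(V)\|_\infty\le C\eta s^{L+2},\qquad|\rho^\flat(\bar V)-\rho(V)|\le C\eta s^2,$$
$$\big\|\dot{\bar V}-\mathbb E[r\nabla f^\flat(\bar V)]\big\|\le CR\eta s^{L+1}\|r\|_n .$$

*Proof.* Regularity follows from Lemma 4, which bounds the entries of $V_2,\dots,V_{L+1}$ and the rows of $V_1$. Bars will denote the passes of the subnetwork at $\bar V$. We have $\bar Z_1=Z_1$ on retained neurons. For a retained neuron $i$ of layer $l+1$,
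$$\bar Z_{l+1}(i)-Z_{l+1}(i)=\sum_j\pi^\flat_jV_{l+1}(i,j)\big(\bar H_l(j)-H_l(j)\big)+\sum_j(\pi_j^\flat-\pi_j)V_{l+1}(i,j)H_l(j).$$
The last summand $V_{l+1}(i,j)H_l(j)$ is the value at $\xi_j$ of a function of order $l+1$. By Lemma 5 and induction,
$$|\bar Z_l(j)-Z_l(j)|+|\bar H_l(j)-H_l(j)|\le C\eta s^{l+1}.$$
One more step gives the bound on the output.

Backwards, $V_l(j,i)B_l(j)$ has order $L+2-l$ as a function of $\xi_j$. Also
$$|\bar B_l(j)-B_l(j)|\le C|\bar A_l(j)-A_l(j)|+CR\,|\bar Z_l(j)-Z_l(j)|\,|A_l(j)|.$$
The same decomposition and downward induction give $|\bar B_l(j)-B_l(j)|\le CR\eta s^{L+2-l}$. Substituting into $\dot V_l=\mathbb E[rB_l\otimes H_{l-1}]$ proves the bound on $\dot{\bar V}$.

Finally, the level is an average of the numbers $V_1(j)\cdot v$ and $V_l(j,i)$. Each has order $1$ in each gain. Changing the masses one index at a time proves the bound on the level. ∎

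### 5.6 Stability

The plateau is arbitrarily long, so there we compare states at equal level and use (4). After the plateau we use the fact that the loss fails to be convex only in proportion to the residual. In both lemmas, $R\ge1$ bounds all $|\xi_j|$, and $C$ may depend on $K'$. The proofs are in Appendix A.2.

**Lemma 7.** Let $V$ be the aligned flow. Let $\tilde V$ be a $C^1$ curve whose level $\tilde\rho$ starts at or above $\epsilon$ and stays at most $2\rho_0$. Suppose that $\tilde V$ is $K'$-regular at scale $\tilde\rho$ and that $\|\dot{\tilde V}-F(\tilde V)\|\le\eta_2\tilde\rho^{L+1}$. Compare $\tilde U$ and $U$ at equal level, and suppose that initially $\|\tilde U-U\|\le\eta_1$. If $e^{2CR}(\eta_1\log\frac1\epsilon+\eta_2)\le1$, then
$$\dot{\tilde\rho}\ge\tfrac\lambda2\tilde\rho^L,\qquad\|\tilde U-U\|\le e^{CR}(\eta_1+\eta_2\tilde\rho).$$

**Lemma 8.** On an interval of length at most $T$, where $T\ge1$, let $\bar V$ be $K'$-regular at scale $1$. Suppose that a function $r$ satisfies $\|r\|_n\le1$, $\int\|r\|_n\,dt\le S'$ and
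$$\big\|\dot{\bar V}-\mathbb E[r\nabla f(\bar V)]\big\|\le\eta_3\|r\|_n,\qquad\|r-y+f(\bar V)\|_n\le\eta_3 .$$
Let $\tilde V$ be a gradient flow that starts within $\eta_3$ of $\bar V$. If $e^{2CR}\eta_3T\le1$, then $\|\tilde V-\bar V\|\le e^{CR}\eta_3\sqrt T$ throughout.

### 5.7 Proof of Theorem 1

**The gains.** Put $g_j=\sqrt m\,u_{l,j}$. The even moments of $g_j$ are at most those of a standard Gaussian, so $e^{g_j^2/4}$ has mean at most $\sqrt2$. By Markov's inequality, with probability at least $1-\alpha$, every layer satisfies
$$\frac1m\sum_je^{g_j^2/4}\le\frac{\sqrt2L}\alpha .$$
In Case 1, (1) gives $\xi_j^2\le4\log(\sqrt2Lm/\alpha)/\log(2m)\le M$, for some $M=M(L,\alpha)$. In Case 2, $|\xi_j|\le|g_j|$ and $\pi_j=g_j^2/m$. Hence $\sum\pi_j\xi_j^2\le M$ and $\operatorname{tail}(R)\le Ce^{-R^2/8}$.

We take the subnetwork of Lemma 5, with $R$ and $k$ chosen below. Put
$$S'=1+\frac{2S}{\lambda\rho_0^{L+1}},\qquad T=C_1\delta^{-2},$$
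where $C_1$ is a large constant. All $o(1)$ terms refer to $\epsilon\to0$ with everything else fixed.

**Actual and aligned flows.** By (2) and (6), the actual flow at time $t_1$ satisfies the hypotheses of Lemma 7 with $\eta_1=O(\epsilon^\beta)$ and $\eta_2=0$. Here we use the largest gain of the network in place of $R$. Regularity persists while the two flows are close, because the network is fixed and its masses are positive.

The actual and aligned flows thus differ by $o(1)$ at equal levels up to $\rho_0$. During the next $T$ units of time both remain in a fixed ball, since $\int\|\dot V\|^2dt\le1$. They remain $o(1)$-close there by Grönwall's inequality. The same argument applies to the subnetwork. We shift time so that all four flows reach level $\rho_0$ at the same time $t_0$.

**The budget.** Lemma 1 gives $S(t_1)=o(1)$. Between $t_1$ and $t_0$, the budget grows by at most $C\int\rho^{L+1}dt\le C\int\rho\,d\rho$. By (8) and the monotonicity of the loss, for $t\ge t_0$,
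$$2\|f\|_n\ge\|y\|_n^2-\|r\|_n^2\ge\lambda\rho_0^{L+1},\qquad\|r\|_n\le1,\qquad\|f\|_n\le2 .$$
This proves part 3. It also shows that $S(t)\le S$ implies $\int_{t_0}^t\|r\|_n\le S'-1$. The aligned flow therefore satisfies the window condition up to time $\min(t,t_0+T)$.

**The full network and the subnetwork.** Suppose that
$$\eta\le e^{-C_2R}\delta^2\tag{12}$$
for a sufficiently large constant $C_2$. Let $V^\flat$ be the aligned flow of the subnetwork.

On the plateau, Lemma 6 lets us apply Lemma 7 to $V^\flat$ and $\bar V$, with $\eta_1=0$ and $\eta_2=CR\eta$. The levels of $\bar V$ and $V$ differ by $O(\eta\rho^2)$, and $\|dV^\flat/d\rho\|\le C$. Hence $\|\bar V-V^\flat\|\le e^{CR}\eta$ whenever $V$ and $V^\flat$ have the same level.

After $t_0$, apply Lemma 8 with $\eta_3=e^{CR}\eta$. It gives $\|\bar V-V^\flat\|\le e^{CR}\eta\sqrt T$ at equal times. Outputs are Lipschitz in the state on bounded sets. By Lemma 6 and (12), the two aligned outputs differ by at most $\delta/4$. For small $\epsilon$, the two actual outputs differ by at most $\delta/2$.

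Define $\tau$ by matching levels between $2\epsilon^{1-\beta}$ and $\rho_0$, and then by matching elapsed times until $t_0+T$. Before this range both outputs are $o(1)$, so any continuous monotone interpolation works. After $t_0+T$, keep $\tau$ constant.

If $t>t_0+T$ and $S(t)\le S$, then $\|r(t_0+T)\|_n\le S'/T$ by monotonicity. By (9), the full network moves by at most $S'/\sqrt T$ between $t_0+T$ and $t$. For large $C_1$, its weights and its output change by at most $\delta/2$. This proves part 1, given (12).

**The rank.** For $l\le L$, the rows of $V_l$ are the values $w(\xi_j)$. Replace those with $|\xi_j|\le R$ by the values of the Chebyshev truncation of $w$ of degree $k-1$, and replace the others by zero. The resulting operator has rank at most $k$. Its squared distance from $V_l$ is at most $C\eta^2+C\operatorname{tail}(R)\le\delta^2/16$. The comparisons above transfer this to the actual flow and prove part 2.

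**Choice of parameters.** In Case 1, take $R=\sqrt M$. The tail vanishes, and (11) gives (12) for $k\ge C\log(1/\delta)$. In Case 2, take $R=C_3\sqrt{\log(1/\delta)}$ with $C_3$ large. The tail is then at most half the right side of (12). So is the second term in (11), once $k\ge Ce^{CR}(R+\log\frac1\delta)$. This holds for $k\ge\exp(C\sqrt{\log(1/\delta)})$. ∎

## 6 Discussion

For activations of multiplicity one, the common orientation of the neurons is temporary, but their dependence on a single amplitude persists. This dependence keeps the effective width small during nonlinear learning, at every depth and in every input dimension. It gives a quantitative form to the implicit regularization proposed by Zhou et al. (2022).

Several limits remain.

- We let $\epsilon\to0$ at fixed width and give no explicit threshold for $\epsilon$.
- The constant in Theorem 1 grows with the budget. We do not prove that the loss tends to zero, and a second long plateau would exhaust any fixed budget.
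- Theorem 2 is sharp for fixed $k$ near the origin. It does not decide whether logarithmic width also suffices in Case 2.
- Biases beyond the first layer, vector outputs and adaptive optimizers are not covered.

## A Appendix

### A.1 Proof of Lemma 2

Since $|\sigma_\xi(z)|\le C|z|$ and $|\sigma'|\le C$, every state satisfies $\|H_l\|\le C\|V\|^l$ and $\|B_l\|\le C\|V\|^{L+1-l}$. Part (a) follows from $Z_l(j)=\langle w_j,H_{l-1}\rangle$ and $A_l(j)=\langle a_j,B_{l+1}\rangle$.

For (b), part (a) gives
$$|H_l(j)-Z_l(j)|\le C_K|\xi_j|s^{2l},\qquad|B_l(j)-A_l(j)|\le C_K|\xi_j|s^{L+1}.$$
Take $L^2(\pi)$ norms, use $\sum\pi_j\xi_j^2\le2M$, and induct forwards and backwards. The bound on $\mathcal E$ then follows from
$$\mathcal E=\mathbb E\big[y(\nabla f-\nabla f^{\rm lin})-f\nabla f\big].$$

For (c), the regular states form a convex set, so it suffices to bound the derivative of $\mathcal E$ on it. Let $D_l$ be multiplication by $\sigma'(\xi Z_l)$. Then
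$$\nabla^2f[\Delta,\Delta]=2\sum_{l<l'}\big\langle B_{l'},\Delta_{l'}D_{l'-1}V_{l'-1}\cdots V_{l+1}D_l\Delta_lH_{l-1}\big\rangle+\sum_{l\le L}\big\langle\xi\sigma''(\xi Z_l)A_l,(\partial_\Delta Z_l)^2\big\rangle .$$
For $l'=l+1$, the product between $\Delta_{l'}$ and $\Delta_l$ is just $D_l$.

We have $\|\partial_\Delta Z_l\|\le C_Ks^{l-1}\|\Delta\|$. By (a), the second sum is at most $C_KRs^L\|\Delta\|^2$ in absolute value. By (b) and $\|D_l-I\|\le C_KRs$, the first sum differs from $\nabla^2f^{\rm lin}[\Delta,\Delta]$ by at most the same amount. The derivative of $f\nabla f$ has norm at most $C_KRs^{2L}$. This proves (c).

For (d), the forward quantities are Lipschitz in the state, uniformly in the gains. For the backward pass, write
$$\tilde B_l-B_l=\sigma'(\xi\tilde Z_l)(\tilde A_l-A_l)+\big(\sigma'(\xi\tilde Z_l)-\sigma'(\xi Z_l)\big)A_l .$$
Use the pointwise bound on $A_l$ from (a), and induct downwards. ∎

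### A.2 Proofs of Lemmas 7 and 8

*Lemma 7.* Let $D=\|\tilde U-U\|$ at the common level $\rho$. Work while $D\le c/R$ and $\int D\,d\rho/\rho\le1$, for a small constant $c$.

Lemma 2(c) gives $\|\tilde X-X\|\le CR\rho D+\eta_2\rho$. By (8), both (3) and (4) apply to $\tilde V$. So its level increases at the stated rate, and
$$\rho\frac{dD}{d\rho}\le CD^2+CR\rho D+C\eta_2\rho .$$
Grönwall's inequality gives $D\le e^{CR}(\eta_1+\eta_2\rho)$. By hypothesis, $D$ and $\int D\,d\rho/\rho$ are then both at most $e^{-CR}$. For large $C$, neither working condition can fail. ∎

*Lemma 8.* Let $\Delta=\tilde V-\bar V$, $\tilde r=y-f(\tilde V)$ and $q=\|\tilde r-r\|_n$. Work while $R^2T\|\Delta\|^2\le1$.

By Lemma 2(d), both $\langle\nabla f(\tilde V),\Delta\rangle$ and $\langle\nabla f(\bar V),\Delta\rangle$ equal $f(\tilde V)-f(\bar V)+O(R\|\Delta\|^2)$ at every input. Also $f(\tilde V)-f(\bar V)$ is within $\eta_3$ of $r-\tilde r$ in the norm $\|\cdot\|_n$. Therefore
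$$\begin{aligned}\tfrac12\tfrac d{dt}\|\Delta\|^2&\le-q^2+\eta_3q+CR(2\|r\|_n+q)\|\Delta\|^2+\eta_3\|r\|_n\|\Delta\|\\&\le C\eta_3^2+C\big(R\|r\|_n+1/T\big)\|\Delta\|^2 .\end{aligned}$$
The second line uses Young's inequality and the working condition. Grönwall's inequality gives $\|\Delta\|\le e^{CR}\eta_3\sqrt T$. By hypothesis, $R^2T\|\Delta\|^2\le R^2e^{-2CR}<1$, so the working condition cannot fail. ∎

### A.3 Proof of Theorem 2

Here constants may depend on the data, $\theta_0$, $\gamma$ and $k$. Take $M=\max(1,\max_j\xi_j^2)$. As in Section 5.7, the actual and aligned flows differ by $o(1)$ at equal level, and the level is comparable to the norm. It suffices to prove both bounds, with $\rho$ in place of $s$, for the aligned flow at a small level $\rho$, uniformly in $\epsilon\le\rho^2$.

**The limiting curve.** The vector field $P(w,a)=\nabla\,\mathbb E[y\,a\tanh(w\cdot x)]$ is odd. Its derivative at zero is symmetric, with eigenvalues $\lambda,0,-\lambda$ and top eigenvector $(v,1)$.

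We use Poincaré's parameterization theorem (see Cabré et al., 2005). Since $P$ is holomorphic and no multiple $j\lambda$ with $j\ge2$ is an eigenvalue, there is a unique holomorphic germ $\Psi$ with
$$\lambda\zeta\Psi'(\zeta)=P(\Psi(\zeta)),\qquad\Psi(0)=0,\qquad\Psi'(0)=(v,1).$$
It is odd by uniqueness. Write its $w$-component as $\sum_{j\ge0}v_j\zeta^{2j+1}$.

**The vectors $v_0,\dots,v_k$ are generically independent.** The recursion for the coefficients shows that they are real analytic functions of the data on $\{\lambda>0\}\subset\mathbb R^{n(d+1)}$. This set is connected, because its complement is algebraic of codimension at least two. One example therefore suffices.

Take the first $k+1$ inputs to be standard basis vectors with distinct positive labels, and let the other labels vanish. Then $\lambda\zeta w_i'=(y_i/n)\,a\operatorname{sech}^2w_i$. Hence $w_i=h(y_i\mathcal A(\zeta))$, where
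$$h'=\operatorname{sech}^2h,\qquad h(0)=0,\qquad\mathcal A(\zeta)=\int_0^\zeta\frac{a(z)}{n\lambda z}\,dz .$$

The function $\tilde h(z)=-\mathrm i\,h(\mathrm iz)$ solves $\tilde h'=\sec^2\tilde h$. The series $\sec^2z=1+z^2+\cdots$ has nonnegative coefficients. By induction, all odd coefficients of $\tilde h$ are positive.

So the coefficient of $\mathcal A^{2j+1}$ in $w$ is a nonzero multiple of $(y_i^{2j+1})_i$. For $j\le k$ these vectors are independent by the Vandermonde determinant. The function $\mathcal A$ is odd with $\mathcal A'(0)\ne0$, so passing from $\mathcal A$ to $\zeta$ is an invertible triangular change of the coefficients. This proves the claim.

**Convergence to the limiting curve.** Fix a small $\zeta_0$ and a complex $\xi\ne0$ with $|\xi|\rho\le\zeta_0$. At a level $\rho'\le\rho$, the rescaled test neuron $\Theta=\xi\vartheta(\xi)$ solves $\dot\Theta=P(\Theta)+O(\rho'^2|\Theta|)$, as long as it is small. By (6),
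$$\tfrac d{dt}\Psi(\xi\rho')=(1+O(\rho'))\,P(\Psi(\xi\rho')).$$
Let $D=|\Theta-\Psi(\xi\rho')|/(|\xi|\rho')$. Initially $D\le C|\xi|\epsilon\le C\rho$. While $D\le1$, we have $dD/d\rho'\le C(1+|\xi|)D+C$. Hence $D\le C\rho$ throughout.

Let $(w_\rho(\zeta),a_\rho(\zeta))$ be the value of $\Theta$ at level $\rho$ for $\xi=\zeta/\rho$. It is odd, holomorphic, and within $C\rho$ of $\Psi$ on $|\zeta|<\zeta_0$. The output is
$$f(x)=\rho^2\sum_j\pi_j\,\mathcal G_x(\rho^2\xi_j^2),\qquad\mathcal G_x(\zeta^2)=\zeta^{-2}a_\rho(\zeta)\tanh(w_\rho(\zeta)\cdot x).\tag{13}$$

**Upper bound.** The functions $\mathcal G_x$ are holomorphic and uniformly bounded on a fixed disc. Almost surely, the measure $\mu=\sum_j\pi_j\delta_{\xi_j^2}$ has $m>k$ distinct positive atoms. Its $k$-point Gauss rule has positive nodes and is exact up to degree $2k-1$. Applying this rule in (13) gives a tanh network of width $k$ with error $O(\rho^{2+4k})$.

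**Lower bound.** The first $k+1$ odd coefficients of $w_\rho$ are $v_j+O(\rho)$. Let $p_0,\dots,p_k$ be the dual basis in their span. It is uniformly bounded, and
$$w_\rho(\zeta)\cdot p_i=\zeta^{2i+1}+O(\zeta^{2k+3}).$$

Suppose that $g$ depends on $k$ linear forms. Choose $p=\sum_iq_ip_i$, with $\sum_iq_i^2=1$, on which all these forms vanish. Then
$$|f(z_1p_0+z_2p)-f(z_1p_0)|\le2\|f-g\|_\infty$$
on a fixed square around the origin. All weights are $O(\rho)$, so $f$ is within $O(\rho^{4k+4})$ of its Taylor polynomial of degree $4k+2$. Norms on polynomials of fixed degree are equivalent. Hence, for $j\le k$, the coefficient $b_j$ of $z_1^{2j}z_2$ in $f(z_1p_0+z_2p)$ satisfies
$$|b_j|\le C\big(\|f-g\|_\infty+\rho^{4k+4}\big).\tag{14}$$

Write $\tanh z=\sum_j\omega_jz^{2j+1}$, where every $\omega_j\ne0$. Let $\mu_i$ be the $i$-th moment of $\mu$. Expanding (13) gives
$$b_j=(2j+1)\,\omega_j\sum_{i=0}^k\rho^{2i+2j+2}\big(\mu_{i+j}+O(\rho)\big)q_i .$$
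The Hankel matrix $(\mu_{i+j})_{0\le i,j\le k}$ is positive definite, because $\mu$ has more than $k$ atoms. Factoring out the two diagonal matrices with entries $\rho^{2i}$, we get $\max_j|b_j|\ge c\rho^{4k+2}$. For small $\rho$, (14) now gives $\|f-g\|_\infty\ge c\rho^{4k+2}$. ∎
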